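# The Price of Exact Passive-Aggressive Updates: Tight Bounds for Every Number of Support Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Support Class Passive-Aggressive algorithm (SPA) of Matsushima et al. [1] is *exact*: after each update, the current example has margin at least one. To achieve this, it moves weight to the true class from several wrong classes, called support classes. We determine what exactness costs on non-separable data and what each support class buys. We consider all deterministic learners that start from zero and make exact additive updates, with nonnegative stepsizes on at most $m$ of the $K-1$ wrong classes. Instances have equal norm and dimension at least $2K$. The optimal worst-case number of mistakes per unit of the comparator's squared hinge loss is $3-2/K$ if $m=K-1$. Otherwise it is $3+2/(m-1)$, which is infinite for $m=1$. We also find the optimal coefficient in the cumulative loss bound for every $m$. Closed-form updates attain all the finite values, and SPA is optimal in this family. The loss bound stated for SPA in [1], however, fails for every learner in the family when $K\ge3$.

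## 1 Introduction

An online multiclass classifier that suffers a loss must decide which wrong classes to update. The multiclass Passive-Aggressive (PA) algorithm [2] updates only the highest-scoring one, so it may still misclassify the example it has just seen. Matsushima et al. [1] removed this defect by solving the unrelaxed PA problem in closed form. Their algorithm, SPA, may update all wrong classes in a single round. They stated that it has the same relative loss bound as PA.

This raises two questions. Can a better choice of stepsizes improve the guarantee while keeping the update exact? And are many support classes needed at all? A long enough step against one class is already exact, so exactness alone does not call for them.

We answer both questions for exact additive learners with nonnegative stepsizes, defined in Sec. 2. Let all instances have norm $R$. Let $L^2$ and $L_*^2$ be the cumulative squared hinge losses of the learner and of an arbitrary comparator $U$. We determine the smallest coefficients $\kappa$ and $c$ for which such a learner, using at most $m$ support classes per round, can guarantee

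$$\#miss\le\kappa L_*^2+f(R\|U\|)\qquad\text{or}\qquad L\le c\,L_*+f(R\|U\|).\tag{1.1}$$

Here $f$ may be any finite-valued function. In dimension at least $2K$, the answers are those of Tab. 1.

| Support classes | $\kappa(K,m)$ | $c(K,m)$ |
|---|---|---|
| $m=1\le K-2$ | $\infty$ | $\infty$ |
| $m=2\le K-2$ | $5$ | $4$ |
| $3\le m\le K-2$ | $3+\frac2{m-1}$ | $1+\sqrt{2+\frac2{m-2}}$ |
| $m=K-1$ (attained by SPA) | $3-\frac2K$ | $1+\sqrt{2-\frac2K}$ |

Table 1: Optimal coefficients of exact learners. The relaxed PA algorithm satisfies (1.1) with $\kappa=c=2$.

Our contributions are as follows.

- We prove that no learner in the family beats Tab. 1, however it uses its history. It follows that Theorem 4.2 of [1], which asserts $c=2$, is false for all $K\ge3$ and cannot be repaired by changing the stepsizes.
- We give closed-form updates that attain every finite entry. Each additional support class strictly improves both coefficients.
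- We extend the result to multilabel ranking with $k\le K-2$ relevant labels. There the optimal mistake coefficient of exact learners is $1+2k(K-k)/K$, while relaxed PA still achieves $2$.

Sec. 2 defines the learners and Sec. 3 gives the updates. Sec. 4 proves the matching bounds, and Sec. 5 gives explicit counterexamples to the bound of [1]. Sec. 6 reviews related work and Sec. 7 concludes.

## 2 Exact Learners for Multiclass Classification

A classifier is a matrix $W\in\mathbb R^{K\times D}$, and $\|W\|$ is its Frobenius norm. Given $x$, it predicts a class that maximizes the score vector $z=Wx$, breaking ties arbitrarily. The *margin* of $z$ for label $y$ is $\min_{v\ne y}(z_y-z_v)$, and the loss is $\ell=[1-\text{margin}]_+$. We write $\ell_*$ for the loss of a comparator $U$. Over $N$ rounds, we put $L^2=\sum\ell^2$ and $L_*^2=\sum\ell_*^2$.

As in [1, Theorem 4.2], all instances have norm $R$. Replacing $x,W,U$ by $x/R,RW,RU$, we assume that $R=1$.

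Fix $1\le m\le K-1$. A step $d\in\mathbb R^K$ is *admissible* for $y$ if

$$d=\sum_{v\ne y}\tau_v(e_y-e_v),\qquad\tau_v\ge0,$$

and at most $m$ of the $\tau_v$ are nonzero. The classes with $\tau_v>0$ are the *support classes*. We write $\theta=\sum_v\tau_v$.

An *exact $m$-learner* starts at $W=0$. On each example $(x,y)$, it updates $W$ to $W+dx^\top$, where $d$ is admissible for $y$ and $Wx+d$ has margin at least $1$. The step may be any function of the history. It need not be minimal or treat the classes symmetrically, and it may be nonzero when the loss is zero.

The relaxed PA algorithm takes the stepsize $\ell/2$ against a highest-scoring wrong class. It is not exact when $K\ge3$.

## 3 Closed-form Updates with at Most $m$ Support Classes

### 3.1 Stepsizes

Number the wrong classes so that their losses $\ell_j=[1-(z_y-z_j)]_+$ satisfy $\ell=\ell_1\ge\dots\ge\ell_{K-1}$. Let $\theta_0$ be the unique solution of

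$$\theta_0=\sum_j[\ell_j-\theta_0]_+.$$

The SPA stepsizes [1, Secs. 3.1–3.2] are $\tau_j=[\ell_j-\theta_0]_+$.

We define $\mathrm{SPA}_m$ as follows. If $m=K-1$ or $\ell_{m+1}\le\theta_0$, it takes the SPA step, which then has at most $m$ support classes. Otherwise it takes the *truncated step*

$$\theta=\ell_{m+1},\qquad\rho=\theta-\sum_{j\le m}(\ell_j-\theta),\qquad\tau_j=\ell_j-\theta+\frac\rho m\quad(j\le m).\tag{3.1}$$

Here $\rho>0$ because $\theta>\theta_0$, and the stepsizes sum to $\theta$. In both cases $z_y-z_j$ increases by $\theta+\tau_j\ge\ell_j$ for every wrong class $j$. Hence $\mathrm{SPA}_m$ is an exact $m$-learner.

### 3.2 Progress of an update

For any step, define

$$E=2\theta-2\,d\cdot z-\|d\|^2,\qquad q=2\theta-\ell.$$

If all support classes have positive loss, then $E=2\sum_j\tau_j\ell_j-\theta^2-\sum_j\tau_j^2$.

**LEMMA 3.1.** *Let $m\ge2$. Put $a=K/(K-2)$ if $m=K-1$, and $a=1-2/m$ otherwise. Every step of $\mathrm{SPA}_m$ satisfies $0\le q\le\ell$ and*

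$$2E\ge\ell^2+aq^2.\tag{3.2}$$

*Proof.* For an SPA step, $\ell_j=\theta+\tau_j$ on the support. Hence $E=\theta^2+\sum_j\tau_j^2$, $\ell=\theta+\tau_1$, and $q=\theta-\tau_1=\sum_{j\ge2}\tau_j\in[0,\ell]$. By Cauchy–Schwarz,

$$2E=\ell^2+q^2+2\sum_{j\ge2}\tau_j^2\ge\ell^2+\frac K{K-2}\,q^2.$$

For a truncated step, put $b_j=\ell_j-\theta\ge0$ for $j\le m$. Then $E=\theta^2+\sum_{j\le m}b_j^2-\rho^2/m$. Also $\ell=\theta+b_1$ and $q=\theta-b_1\ge\rho>0$. Thus $q\le\ell$ and $2E\ge\ell^2+q^2-2q^2/m$. ∎

For relaxed PA we have $q=0$ and $2E=\ell^2$. This covers SPA when $K=2$.

### 3.3 A variant for two support classes

When $m=2\le K-2$, we use a different update for the mistake bound. Maintain $W$ with the stepsizes

$$\tau_1=\ell_1/2,\qquad\tau_2=[\ell_2-(\ell_1+1)/2]_+.\tag{3.3}$$

After the step, the margin against class $1$ is at least $1$. Against every other wrong class it is at least $1-\ell_2+\tau_1+\tau_2\ge1/2$. Thus $2W$ evolves as an exact $2$-learner, and it makes the same predictions as $W$. Substitution gives

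$$2E=\ell^2+2\tau_2\ge\ell^2,\qquad0\le q=2\tau_2\le[\ell-1]_+.\tag{3.4}$$

## 4 Bound Analysis

In Secs. 4.1–4.3, $\kappa$ and $c$ denote the entries of Tab. 1.

### 4.1 Upper bounds

**THEOREM 4.1.** *Suppose that $m\ge2$ or $K=2$. On every sequence of unit instances, and for every $U$, the algorithm $\mathrm{SPA}_m$ satisfies*

$$L\le\sqrt2\,\|U\|+c\,L_*.$$

*The same algorithm, replaced by (3.3) when $m=2\le K-2$, satisfies*

$$\#miss\le4\|U\|^2+\kappa L_*^2.$$

*Relaxed PA satisfies both bounds with $2$ in place of $c$ and $\kappa$.*

*Proof.* We use the distance potential of [1, 2]. If $Vx$ has margin at least $1-\lambda$, where $\lambda\in\mathbb R$, then

$$\Delta:=\|W-V\|^2-\|W+dx^\top-V\|^2=2d\cdot(Vx-z)-\|d\|^2\ge E-2\theta\lambda.\tag{4.1}$$

The sum of $\Delta$ over all rounds is at most $\|V\|^2$. For relaxed PA and for $K=2$, drop the terms in $q$ below and read $1/a$ as $0$.

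*Loss.* Take $V=U$ and $\lambda=\ell_*$. Except when $m=2\le K-2$, we have $a>0$, and (3.2) gives

$$2\Delta\ge\ell^2+aq^2-2(\ell+q)\ell_*\ge(\ell-\ell_*)^2-(1+1/a)\ell_*^2.$$

Summing and applying the triangle inequality, we obtain

$$L\le L_*+\sqrt{2\|U\|^2+(1+1/a)L_*^2}.$$

This suffices, since $c=1+\sqrt{1+1/a}$. When $m=2\le K-2$, the inequality $q\le\ell$ gives $2\Delta\ge(\ell-2\ell_*)^2-4\ell_*^2$. The same argument then yields the coefficient $4$.

*Mistakes.* Put $S=\kappa-1\ge1$. Take $V=(1+1/S)U$ and $\lambda=((1+S)\ell_*-1)/S$. By (4.1) and completing a square,

$$2S\Delta+(1+S)^2\ell_*^2\ge2SE+4\theta-4\theta^2.\tag{4.2}$$

We claim that

$$2SE\ge(\ell+q)^2,\qquad\text{and}\qquad S(2E-1)\ge(\ell-1+q)^2\ \text{ if }\ell\ge1.\tag{4.3}$$

Note that $(\ell-1)^2\le\ell^2-1$ for $\ell\ge1$. There are three cases.

- For SPA and relaxed PA, $S=1+1/a$. Apply the Cauchy–Schwarz inequality $(t+q)^2\le S(t^2+aq^2)$ with $t=\ell$ and with $t=\ell-1$.
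- For $3\le m\le K-2$, we have $S=4/(1+a)$ and $a\in[1/3,1]$. Replace $2E$ by $\ell^2+aq^2$ in (4.3) and multiply by $1+a$. Both inequalities become affine in $a$. At $a=1$ they follow from Cauchy–Schwarz. At $a=1/3$ they reduce to $\ell(\ell-q)\ge0$ and $(\ell-1)(\ell+2-q)\ge0$.
- For the update (3.3), we have $S=4$, and (4.3) follows from (3.4).

Since $2\theta=\ell+q$, (4.3) shows that the right side of (4.2) is always nonnegative. On a mistake $\ell\ge1$, so that side is at least $1+S$. Summing gives

$$\#miss\le2(1+1/S)\|U\|^2+(1+S)L_*^2.\qquad∎$$

### 4.2 Lower bound on the loss

Let $H=\{z\in\mathbb R^K:\sum_vz_v=0\}$, and let $\Pi$ be the orthogonal projection onto $H$. Let $\mathcal G$ be the set of positive semidefinite $K\times K$ matrices $G$ with $G\mathbf1=0$.

Admissible steps lie in $H$, so the columns of the learner's matrix do too. Let $W$ be a $K\times K$ matrix with columns in $H$, and let $G=WW^\top\in\mathcal G$. If $\zeta\zeta^\top\preceq G$, there is a unit vector $\xi$ with $W\xi=\zeta$. Indeed, the shortest preimage of $\zeta$ has norm at most $1$, and we can add a vector from the nonzero kernel of $W$. Adding $d\xi^\top$ to $W$ changes $G$ to

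$$G[\zeta,d]:=G-\zeta\zeta^\top+(\zeta+d)(\zeta+d)^\top.\tag{4.4}$$

The adversary can therefore choose the scores that the learner sees, as long as $G$ stays large enough.

We say that $d$ *corrects* $\zeta$ if $d$ is admissible for label $1$ and $\zeta+d$ has margin at least $1$ for that label. The *gain* of $\zeta$ is the infimum of $\|\zeta+d\|^2-\|\zeta\|^2$ over such $d$. It is the least possible increase of $\operatorname{tr}G$ in (4.4).

**LEMMA 4.1.** *(a) For every $c'<c$, some $\zeta\in H$ has positive gain and loss at least $c'$ for label $1$. (b) For every $\kappa'<\kappa$, some $\zeta\in H$ has gain at least $(\kappa'-1)/2$.*

*Proof.* First let $m=K-1$. If $z$ has margin at least $1$ for label $1$, summing the constraints gives $z\cdot\Pi e_1\ge1-1/K=\|\Pi e_1\|^2$. Hence $\|z\|^2\ge1-1/K$. For $\beta\ge0$, the vector $\zeta=\frac\beta2(e_2-e_1)$ therefore has loss $1+\beta$ and gain at least $1-1/K-\beta^2/2$. Take $\beta$ just below $\sqrt{2-2/K}$ for (a), and $\beta=0$ for (b).

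Now let $m\le K-2$. Take $\zeta=\Pi(-\alpha,\beta,0,\dots,0)^\top$ with $\alpha\ge\beta\ge0$. Its loss is $1+\alpha+\beta$. Since $d\in H$, we may omit $\Pi$ when computing the gain.

Some wrong class is not a support class, so exactness forces $\theta\ge1+\alpha$. The new score of class $1$ is thus at least $1$. The new scores of the support classes sum to at most $\beta-\theta\le-(1+\alpha-\beta)$. Hence the gain is at least

$$F(\alpha,\beta)=1+\frac{(1+\alpha-\beta)^2}m-\alpha^2-\beta^2.$$

For $m=1$, we have $F(\alpha,0)=2+2\alpha$, and a large $\alpha$ proves both parts. For $m\ge2$, we have $F(\frac1{m-1},0)=\frac m{m-1}=\frac{\kappa-1}2$, which proves (b).

For (a), note that $F$ vanishes at a point with $1+\alpha+\beta=c$. If $m=2$, this point is $(3,0)$. If $m\ge3$, it is given by

$$\alpha+\beta=\sqrt{2+\tfrac2{m-2}},\qquad\alpha-\beta=\tfrac2{m-2}.$$

At this point $F(t\alpha,t\beta)\ge1-t^2>0$ for $0<t<1$. Take $t$ close to $1$. ∎

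A growing trace is not enough, because the learner could let $G$ shrink in the directions that the adversary needs. The next lemma overcomes this. Either the rows of $W$ form a nearly regular simplex, and then the trace governs its volume, or the irregularity itself supplies a mistake that increases the volume. Define

$$\Phi(G)=\log\det(I+144\,G).$$

**LEMMA 4.2.** *For all $B,C,\eta>0$, there are $\Lambda\ge1$ and $\delta>0$, depending only on these numbers and on $K$, such that every $G\in\mathcal G$ has one of the following types. Here $r^2=\max(\Lambda,\operatorname{tr}G)$.*

- ***Small.** We have $\operatorname{tr}G<\Lambda$, and $\Phi(G[0,d])\ge\Phi(G)+\delta/r^2$ whenever $\|d\|\ge1/2$.*
- ***Skew.** There are classes $y,v$ and a vector $\zeta$ with $\zeta\zeta^\top\preceq G/4$ and $\zeta_v-\zeta_y\ge B$. Moreover, $\Phi(G[\zeta,d])\ge\Phi(G)+\delta/r^2$ whenever $d$ is admissible for $y$ and $\|d\|\ge1/2$.*
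- ***Regular.** Every $Z\in\mathcal G$ with $\operatorname{tr}Z\le C$ satisfies $Z\preceq G/4$. Moreover, $\Phi(G-Z+Z')\ge\Phi(G)+\delta/r^2$ whenever $Z'\in\mathcal G$ and $\operatorname{tr}Z'\ge\operatorname{tr}Z+\eta$.*

*Proof.* Take $\delta=\min(1/36,\eta/2)$. Put $Q=(G+I/144)^{-1}$ and $\|d\|_Q^2=d^\top Qd$. If $\|d\|\ge1/2$, then $\|d\|_Q\ge1/(3r)$. Adding $dd^\top$ to $G$ multiplies the determinant by $1+\|d\|_Q^2$. This settles the case $\operatorname{tr}G<\Lambda$, so assume that $r^2=\operatorname{tr}G\ge\Lambda$.

Suppose that $G_{uy}-G_{uv}\ge2Br$ for three distinct classes $u,y,v$. Put $\zeta=-Ge_u/(2r)$. Then $\zeta_v-\zeta_y\ge B$. By Cauchy–Schwarz, $\zeta\zeta^\top\preceq G_{uu}G/(4r^2)\preceq G/4$, and so $\|\zeta\|_Q^2\le1/4$.

A step admissible for $y$ has $d_u\le0$. Since $QG=I-Q/144$ and $\|e_u\|_Q\le12$, we get

$$2r\,d^\top Q\zeta=-d_u+\frac{d^\top Qe_u}{144}\ge-\frac{\|d\|_Q}{12}.$$

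By the matrix determinant lemma, (4.4) multiplies the determinant by

$$(1+d^\top Q\zeta)^2+(1-\|\zeta\|_Q^2)\|d\|_Q^2\ \ge\ 1-\frac{\|d\|_Q}{12r}+\frac34\|d\|_Q^2\ \ge\ 1+\frac1{18r^2}.$$

Hence $G$ is skew.

If there is no such triple, the off-diagonal entries in each row differ by less than $2Br$. By symmetry, any two off-diagonal entries of $G$ differ by less than $4Br$. Put $s=r^2/(K-1)$. Since $G\mathbf1=0$, the mean off-diagonal entry is $-s/K$, which is the off-diagonal entry of $s\Pi$. So $G-s\Pi$ has zero row sums and off-diagonal entries of size at most $4Br$. Its spectral norm is therefore at most $8KBr=O(\sqrt s)$.

For large $\Lambda$, this gives $Z\preceq C\,\Pi\preceq G/4$. On $H$, the matrix $M=G-Z+I/144$ has eigenvalues $s+O(\sqrt s)$. For $A\succeq0$ we have $\log(1+\operatorname{tr}A)\le\log\det(I+A)\le\operatorname{tr}A$. Therefore

$$\Phi(G-Z+Z')-\Phi(G)\ge\log\bigl(1+\operatorname{tr}M^{-1}Z'\bigr)-\operatorname{tr}M^{-1}Z\ge\frac\eta s-O(s^{-3/2}).$$

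The implied constants depend only on $K,B,C,\eta$. For large $\Lambda$, the right side is at least $\eta/(2r^2)$. Hence $G$ is regular. ∎

We write $\Phi_0=K\log(1+144\Lambda)$. Every small $G$ has $\Phi(G)\le\Phi_0$.

**THEOREM 4.2.** *For every $1<c'<c$, there is $N_0$ with the following property. For every exact $m$-learner, there is an infinite sequence of unit instances in $\mathbb R^K$ on which its loss is at least $c'$ in all but $N_0$ rounds. The comparator $U=0$ has loss $1$ in every round.*

*Proof.* Take $\zeta_0$ from Lemma 4.1(a). Apply Lemma 4.2 with $B=c'$, $C=\|\zeta_0\|^2$, and $\eta$ equal to the gain of $\zeta_0$. In each round, the adversary looks at $G=WW^\top$.

- If $G$ is small, it presents the scores $0$ with label $1$.
- If $G$ is skew, it presents the scores $\zeta$ and the label $y$ of Lemma 4.2.
- If $G$ is regular, it presents the scores $\zeta_0$ with label $1$.

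The loss is always at least $1$, so exactness gives $\|d\|\ge1/\sqrt2$. Thus $\Phi$ increases in every round, and it increases by at least $\delta/\Lambda$ when $G$ is small. Hence $G$ is small at most $1+\Lambda\Phi_0/\delta$ times. In all other rounds the loss is at least $c'$. ∎

### 4.3 Lower bound on the mistakes

For mistakes we need a nonzero comparator, and the learner may gradually learn it. The adversary must therefore keep $G$ large relative to what has been learned.

**THEOREM 4.3.** *For every $1<\kappa'<\kappa$ and $\varepsilon>0$, there is $U\in\mathbb R^{K\times2K}$ with the following property. For every exact $m$-learner, there is an infinite sequence of unit instances such that, for all large $N$,*

$$\#miss\ge(1-\varepsilon)N,\qquad L_*^2\le(1/\kappa'+\varepsilon)N.$$

*This holds under any tie-breaking rule.*

*Proof.* *Parameters.* Put $\Gamma=(\kappa'-1)/2$, and take $\zeta_0$ with gain at least $\Gamma$ from Lemma 4.1(b). For an integer $n$, set

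$$p=1-1/\kappa',\qquad t_0=p-1/n,\qquad h=\sqrt{(np^2/2+1)/\Gamma}.$$

Since $(1-p)^2+p^2/(2\Gamma)=1/\kappa'$, we can fix $n$ so large that $t_0>0$ and

$$(1-t_0)^2\le\frac1{\kappa'},\qquad\frac{n(1-t_0)^2+(h+2)^2}{n+1}\le\frac1{\kappa'}+\frac\varepsilon2,\qquad\frac1{n+1}\le\frac\varepsilon2.\tag{4.5}$$

Apply Lemma 4.2 with $B=3$, $C=n/2+h^2\|\zeta_0\|^2$ and $\eta=1/(8n)$. Finally, let $\gamma>0$ be sufficiently small, and put $U=(I/\gamma,\ 0)$. Implied constants below do not depend on $\gamma$, the round, or the learner.

*Moves.* Split $W=(W_1,W_2)$ into two $K\times K$ blocks. Put

$$G=W_2W_2^\top,\qquad g_{yv}=\gamma\,(e_y-e_v)^\top W_1e_y\quad(v\ne y).$$

The *move* $(y,t,\zeta)$ presents the label $y$ and the instance $x=(t\gamma e_y,\ \omega\xi)$. Here $\omega=\sqrt{1-t^2\gamma^2}$, and $\xi$ is a unit vector with $W_2\xi=\zeta$. We always have $|t|\le h+1$. For this move,

$$\ell_*=[1-t]_+,\qquad z_y-z_v=t\,g_{yv}+\omega(\zeta_y-\zeta_v).\tag{4.6}$$

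A step $d$ changes $G$ to $G[\zeta,\omega d]$, and it changes each $g_{yv}$ by $O(\gamma^2)\|d\|$.

*Stages.* The adversary plays in stages. At the start of each stage, it computes

$$\sigma=\max\bigl(1,\ \max g_{yv}\bigr),\qquad\mu=\max\bigl(\sqrt\eta\,\sigma,\ \min g_{yv}\bigr)\le\sigma.$$

The *filling move* of the stage is $(1,0,0)$ if $\sigma=1$. Otherwise it is $(y,-1,0)$, for a pair with $g_{yv}=\sigma$. All moves of the stage are fixed at its start, according to the type of $G/\sigma^2$.

- *Small:* make the filling move.
- *Skew:* make the move $(y,1,\sigma\zeta)$, with $y$ and $\zeta$ from Lemma 4.2.
- *Regular:* choose $(y,v)$ minimizing $g_{yv}$, and make the move $\bigl(y,t_0,\frac{p\mu}2(e_v-e_y)\bigr)$ a total of $n$ times. If this minimum is at least $\sqrt\eta\,\sigma$, finish with the *noisy move* $(1,-h-1,h\mu\zeta_0)$. Otherwise finish with the filling move.

Call a step *large* if $\|d\|>\sigma/\gamma$. A stage stops immediately after a large step. So before every move, each $g_{yv}$ is within $O(\gamma)\sigma=O(\gamma)\mu$ of its value at the start of the stage.

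From now on, $G,\sigma$ refer to the start of a stage and $G',\sigma'$ to its end. By Lemma 4.2, the sum of $\zeta\zeta^\top$ over the planned moves is at most $G/4$. The Gram matrix therefore stays above $3G/4$ throughout the stage, and every move is available.

*Mistakes.* By (4.6), the skew move has $z_v-z_y\ge3\omega\sigma-\sigma\ge\sigma$. Each of the first $n$ moves of a regular stage has

$$z_v-z_y\ge\omega p\mu-t_0(1+O(\gamma))\mu>0.$$

All these moves cause mistakes, whatever the tie-breaking rule.

*Stages without a large step.* We claim that such a stage satisfies

$$\Phi(G'/\sigma^2)\ge\Phi(G/\sigma^2)+\frac{\delta}{\max(\Lambda,\operatorname{tr}G/\sigma^2)}.\tag{4.7}$$

On a filling or skew move, exactness gives $d_y-d_v\ge(1-O(\gamma))\sigma$ for some $v$. Hence $\|\omega d\|\ge\sigma/2$, and Lemma 4.2 gives (4.7) for small and skew stages.

For a regular stage, it suffices to show that the trace increases by at least $\eta\sigma^2$. The first $n$ moves lower it by at most $np^2\mu^2/2$. If the last move is the filling move, then $\mu^2=\eta\sigma^2$. The net increase is then at least $\sigma^2/4-\sigma^2/16\ge\eta\sigma^2$.

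If the last move is the noisy move, then every $g_{1v}$ is at least $(1-O(\gamma))\mu$ before it. By exactness and (4.6), $\omega\zeta+d$ has margin at least $(h+1)(1-O(\gamma))\mu$. Therefore

$$\zeta+\omega d=\omega(\omega\zeta+d)+(1-\omega^2)\zeta$$

has margin at least $h\mu$. So $\omega d/(h\mu)$ corrects $\zeta_0$, and this move raises the trace by at least $\Gamma h^2\mu^2=(np^2/2+1)\mu^2$. The net increase is at least $\mu^2\ge\eta\sigma^2$. This proves (4.7).

*There are only finitely many small stages.* Consider $\Psi=\Phi(G/\sigma^2)$ at the starts of stages. Without a large step, $\sigma'=(1+O(\gamma))\sigma$. Replacing $\sigma$ by $\sigma'$ then changes the left side of (4.7) by $O(\gamma)$.

If $\Psi\le\Phi_0+1$, then $\operatorname{tr}G/\sigma^2\le e^{\Phi_0+1}$, so the increment in (4.7) is bounded below independently of $\gamma$. Hence, for small $\gamma$, a stage without a large step raises $\Psi$ by a fixed positive amount when $\Psi\le\Phi_0+1$. In any case it lowers $\Psi$ by less than $1$.

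If a stage ends with a large step $d$, then

$$\sigma'\le(1+O(\gamma))\sigma+O(\gamma^2)\|d\|=O(\gamma)\|d\|.$$

For the last move, $G'$ dominates both $\zeta\zeta^\top$ and $(\zeta+\omega d)(\zeta+\omega d)^\top$. Thus $\omega\|d\|\le2\sqrt{\operatorname{tr}G'}$, and $\operatorname{tr}G'/\sigma'^2=\Omega(\gamma^{-2})$. For small $\gamma$, the new value of $\Psi$ exceeds $\Phi_0$.

It follows that $\Psi>\Phi_0$ from some stage on, and no later stage is small.

*Counting.* Each later stage is of one of two kinds. A complete regular stage has at least $n$ mistakes in $n+1$ rounds, and its sum of $\ell_*^2$ is at most $n(1-t_0)^2+(h+2)^2$. Any other stage consists only of mistakes, each with $\ell_*^2\le1/\kappa'$. Stages have bounded length, so (4.5) gives the theorem. ∎

Letting $c'\uparrow c$, $\kappa'\uparrow\kappa$ and $\varepsilon\downarrow0$ shows that no entry of Tab. 1 can be lowered. Higher dimensions are handled by padding with zeros. Both adversaries use only weights that the learner has already produced, so the lower bounds also hold for randomized learners facing an adaptive adversary.

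### 4.4 Extension to multilabel ranking

Now each example has a set $Y$ of $k$ relevant labels. The margin is $\min_{y\in Y,\,v\notin Y}(z_y-z_v)$, and a mistake occurs when an irrelevant label is ranked above a relevant one. A step is admissible if $d=\sum_{y\in Y,\,v\notin Y}\tau_{yv}(e_y-e_v)$ with all $\tau_{yv}\ge0$. We place no limit on its support.

**THEOREM 4.4.** *Let $1\le k\le K-2$, $D\ge2K$ and $S=2k(K-k)/K$. The optimal coefficients in (1.1) for exact learners with admissible steps are $\kappa=1+S$ and $c=1+\sqrt S$. The minimum-norm exact step attains both. Relaxed PA, applied to the most violated pair, satisfies (1.1) with $\kappa=c=2$.*

*Proof.* Put $\pi=\Pi\mathbf1_Y$, so that $\|\pi\|^2=S/2$ and $\theta=\sum\tau_{yv}=d\cdot\pi$. Inequality (4.1) is unchanged.

By the KKT conditions, the minimum-norm exact step is admissible, and every pair with $\tau_{yv}>0$ ends with margin exactly $1$. Hence $d\cdot(z+d)=\theta$ and $E=\|d\|^2$.

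Let $b=e_y-e_v$ for a most violated pair, and put $\ell'=d\cdot b\ge\ell$. The vectors $b$ and $2\pi-b$ are orthogonal, with squared norms $2$ and $2(S-1)$. Bessel's inequality gives

$$2E\ge\ell'^2+\frac{(2\theta-\ell')^2}{S-1}.$$

This is (3.2) with $\ell'$ in place of $\ell$ and $a=1/(S-1)$. The SPA case of the proof of Theorem 4.1 now gives both upper bounds. Relaxed PA still has $q=0$ and $2E=\ell^2$.

For the lower bounds, we make three changes.

1. Replace label $1$ by $Y=\{1,\dots,k\}$. A vector $z$ with margin at least $1$ satisfies $z\cdot\pi=\frac1K\sum_{y\in Y,\,v\notin Y}(z_y-z_v)\ge\|\pi\|^2$. So $\frac\beta2(e_K-e_1)$ has loss $1+\beta$ and gain at least $(S-\beta^2)/2$. This gives Lemma 4.1.
2. In the skew case of Lemma 4.2, use a set $Y$ that contains $y$ but neither $u$ nor $v$. One exists because $k\le K-2$. Then $d_u\le0$, as that proof requires.
3. In Theorem 4.3, use $x=(t\gamma\mathbf1_Y/\sqrt k,\ \omega\xi)$ and $U=(\sqrt k\,I/\gamma,\ 0)$. Replace the numbers $g_{yv}$ by $g_{Yyv}=\gamma(e_y-e_v)^\top W_1\mathbf1_Y/\sqrt k$, for $y\in Y$ and $v\notin Y$. Then (4.6) still holds, and a step still changes each of these numbers by $O(\gamma^2)\|d\|$.

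The rest of the proofs of Theorems 4.2 and 4.3 is unchanged. ∎

## 5 Examples

### 5.1 Counterexamples to the published loss bound

Theorem 4.2 of [1] has the right-hand side $2(\|U\|+\sqrt2L_*)^2$, and its proof concerns $L^2$. For $U=0$, it would give $L^2\le4N$. That proof replaces $2\theta$ by $\ell$, which is valid only when there is one support class. We give a simple sequence on which SPA violates the bound.

Work in $\mathbb R^K$ and use (4.4). First present the scores $0$ with each label $K-1$ times. SPA changes the scores to $\Pi e_y$ each time, so we reach $G=(K-1)\Pi$.

Next cycle through all ordered pairs $(y,v)$ of distinct classes. Present the label $y$ with the scores

$$\zeta=\alpha(e_v-e_y),\qquad\alpha=\sqrt{\frac{K-1}{2K}}.$$

SPA takes $\tau_v=\alpha+1/K$ and the stepsize $1/K$ on every other wrong class. The new scores are again $\Pi e_y$.

Over one cycle, the matrices removed in (4.4) sum to $(K-1)\Pi$, and so do the matrices added. Thus every score vector is available, and the cycle can be repeated forever. Each of its rounds has loss $1+2\alpha=1+\sqrt{2-2/K}$. For $K=3$ and $N=36$,

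$$L^2=6+30\,(1+2/\sqrt3)^2>145>4N.$$

The printed statement in [1] has $\sum\ell$ on its left side, without the square. That version also fails. For $K=2$, present $(1,0)$ and then $(1/2,\sqrt3/2)$, both with label $1$. The losses sum to $3/2$. The comparator with rows $\pm\frac12(1,1/\sqrt3)$ has $L_*=0$ and $2\|U\|^2=4/3$.

### 5.2 Comparison of learners on the same sequence

The upper bounds apply to the sequences built in Theorems 4.3 and 4.4. This gives three separations, each up to an arbitrarily small error in the long-run mistake rate.

- For $K\ge3$, every exact $1$-learner has a sequence on which it always errs and SPA never does.
- For $K\ge3$, every exact learner has a sequence on which it always errs and relaxed PA has mistake rate at most $2K/(3K-2)$.
- In multilabel ranking with $k=K/2\ge2$, every exact learner has a sequence on which it always errs and relaxed PA has mistake rate at most $4/(K+2)$.

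## 6 Related Work

The closest work is [1], from which we take SPA and the notion of a support class. The loss coefficient $2$ for relaxed PA is due to Crammer et al. [2], and our upper bounds refine their potential argument. The quantity $E$ is twice the dual increase in the framework of Shalev-Shwartz and Singer [3]. Stepping beyond a violated constraint, as (3.1) does, goes back to Motzkin and Schoenberg [4]. Log-determinant potentials are familiar from upper bounds for second-order learners [5]. Here the adversary uses one.

Updates against several competitors appear in MIRA [6], in its $k$-best form [7], and in projection methods for label ranking [8, 9]. Related exact or support-class updates have been developed for interval labels [10] and for partial feedback [11, 12]. We know of no earlier lower bound that covers all exact additive learners, or that depends on the number of support classes.

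The restriction to exact updates is essential. The perceptron's mistake bounds have coefficient arbitrarily close to $1$ in the sense of (1.1), in both the binary case [13, 14] and the multiclass case [15].

## 7 Conclusion

We determined the optimal mistake and loss coefficients of exact additive learners with nonnegative stepsizes, for every number of support classes. With at least three classes, one support class admits no bound of the form (1.1), two admit one, and each further class improves it. SPA is optimal in this family, but for $K\ge3$ its coefficients are strictly worse than those of relaxed PA. In multilabel ranking, the gap in mistakes can grow linearly with $K$.

These are worst-case results about the leading coefficients. We have not optimized the additive term in the mistake bound. The lower bounds do not cover the soft-margin variants SPA-I and SPA-II, which are not exact. Finding the optimal trade-off when an update must remove only a given fraction of the loss remains open.
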